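# On the Worst-Case Redundancy of Model Selection for Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the predictive code that, after $n$ examples, selects the model $g$ minimizing the empirical entropy plus $(k(g)/2)d(n)$, where $k(g)$ is the number of parameters, and encodes the next class with a Laplace estimator. We ask whether its optimality for each fixed source holds uniformly. The examples are independent and identically distributed, and the class probabilities are bounded away from zero. The models are finitely many partitions of the attributes, and each source has a unique smallest model. For the minimum description length (MDL) choice $d(n)=\log n$, we prove that the worst expected redundancy over a model $g^*$ is
$$\frac{k(g^*)}2\log n+(\kappa+o(1))\sqrt{\log n},$$
and we express $\kappa$ through Gaussian widths. For two independent fair binary features and two classes, the full model has $\kappa=(\sqrt2-1)/\sqrt\pi$. Thus MDL selection can lose an unbounded amount against a mixture of the same models. Among regular functions $d$ lying between the Hannan–Quinn rate and $\log n$, we locate the threshold for uniform optimality up to $O(1)$: it is $\log n-c^*\sqrt{\log n}$, and we determine $c^*$. When one model refines all the others, we also characterize the families for which MDL is uniformly optimal.

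Keywords: model selection, predictive coding, minimax redundancy, minimum description length principle, separated models, Gaussian width.

## 1 Introduction

We wish to encode classes $y\in Y$ given attributes $x\in X$, learning the conditional probability $p(y|x)$ as examples arrive. The set $Y$ has $\beta\ge2$ elements, and logarithms are natural. As in Suzuki [14], a model $g$ maps each attribute to a state in a finite set $S(g)$ and has $k(g)=(\beta-1)|S(g)|$ parameters.

**Assumption 1** *The examples $z_i=(x_i,y_i)$ are independent, $x_i$ has a fixed distribution $\nu$, and $y_i$ has distribution $p(\cdot|x_i)$. The models form a finite set $G$.*

We merge attributes that no model distinguishes and discard those of probability zero. Then $X$ is finite, $\nu(x)>0$ for all $x$, and we regard $G$ as a set of distinct partitions of $X$. Let $\Theta_g$ be the set of positive conditional probabilities that are constant on each state of $g$. The next assumption makes the true model of a source well defined.

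**Assumption 2** *If $p$ belongs to some $\Theta_g$, then exactly one of the models containing $p$ has the least $k(g)$.*

This holds, for instance, if $G$ is closed under taking finest common coarsenings.

Let $c_t[s,g]$ and $c_t[y,s,g]$ count the occurrences of the state $s$ and of the pair $(y,s)$ in $z^t=z_1\cdots z_t$. The empirical entropy and the Laplace estimator, with a constant $a>0$, are
$$H(g,z^t)=\sum_{s,y}c_t[y,s,g]\log\frac{c_t[s,g]}{c_t[y,s,g]},\qquad 
\hat p_{t,g}(y|x)=\frac{c_t[y,g(x),g]+a}{c_t[g(x),g]+\beta a}.$$
Fix $0<\epsilon<1/\beta$, and let $\Theta_g^\epsilon$ consist of the $p\in\Theta_g$ whose entries are all at least $\epsilon$.

**Assumption 3** *The selected model $\hat g_t$ minimizes*
$$L(g,z^t)=H(g,z^t)+\frac{k(g)}2d(t)+\theta(g,z^t),\tag{1}$$
*with equal values resolved by a fixed order. There are uniformly bounded numbers $\theta_g(p)$ such that $\theta(g,z^t)=\theta_g(p)+O(t^{-1/3})$, uniformly for $p\ge\epsilon$, whenever $t$ is large and all relative frequencies of the pairs $(x,y)$ are within $t^{-1/3}$ of their probabilities.*

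The criterion of [14] has $\theta=0$. The correction $\theta$ lets us include refined criteria. By Stirling's formula, the accumulated code length of the Laplace estimator for $g$ has the form (1) with $d(t)=\log t$, where $\theta$ is a smooth function of the relative frequencies plus $O(1/t)$. Hence we cover Rissanen's predictive MDL criterion [11] and selection of the most probable model under Dirichlet priors.

**Assumption 4** *For large real $t$, the function $d$ is continuously differentiable and $0\le td'(t)\le1$. Moreover, $\liminf_t d(t)/(2\log\log t)>1$.*

The last condition is that of Hannan and Quinn [5]. We write $\Delta(t)=\log t-d(t)$, which is eventually nondecreasing.

The code uses $\hat p_{t,\hat g_t}$ for the $(t+1)$-st class. Its expected redundancy is
$$R_n(p)=\sum_{t=0}^{n-1}r_t(p),\qquad r_t(p)=E\,D(p\|\hat p_{t,\hat g_t}),$$
where $D(p\|q)=\sum_{x,y}\nu(x)p(y|x)\log[p(y|x)/q(y|x)]$. We study the excess
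$$\mathcal E_n(g^*)=\sup_{p\in\Theta^\epsilon_{g^*}}R_n(p)-\frac{k(g^*)}2\log n.\tag{2}$$

The benchmark $(k(g^*)/2)\log n$ is the minimax redundancy up to $O(1)$, even when $g^*$ is known (Clarke and Barron [2]). Mixing the Laplace codes of all the models attains it for every $g^*$ at once, as in Ryabko's twice-universal coding [12]. Suzuki [14] argued that selecting a model at each step is also optimal up to $O(1)$. His argument fixes the source, so that models separated from the true one are selected with exponentially small probability. In Eq. (2), however, the source may approach several separated models as $n$ grows. Does selection remain as good as mixing?

In Section 2 we answer this question by finding the exact coefficient of $\sqrt{\log n}$ in $\mathcal E_n(g^*)$. It can be positive with only four models. The cause is competition between two wrong models of equal size. The better of their two scores is improved by chance, and this postpones the selection of a larger, correct model.

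Several results are known for a fixed source. Weinberger, Rissanen, and Feder [17] attained Rissanen's lower bound for tree sources by sequential context selection. Speed and Yu [13] gave conditions for a selection rule to attain the corresponding bound in normal regression, and Ing [6] studied accumulated errors and information criteria for autoregressions. For individual sequences, Weinberger, Merhav, and Feder [16] attained the optimal length by mixing.

Other losses of predictive coding are also known. Poland and Hutter [9] showed that MDL prediction in a countable class can be much worse than a mixture. Grünwald and de Rooij [4] found that misspecification changes the coefficient of $\log n$ for plug-in codes. Van Erven, Grünwald, and de Rooij [3] identified the catch-up phenomenon, in which Bayesian methods move late to a larger model. That delay is already contained in the benchmark in Eq. (2), whereas ours is additional.

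The closest technical work is that of Tibshirani [15] and of Mikkelsen and Hansen [7]. They studied the degrees of freedom added by model search in a single Gaussian experiment. Our coefficient arises from accumulating such a term over time. To our knowledge, the second-order term of Eq. (2) has not been determined before.

In Section 3 we turn to the choice of $d$. The question in [14] was how small $d$ may be for strong consistency. We find how large it may be for $\mathcal E_n(g^*)$ to stay bounded. In particular, the Hannan–Quinn penalty gives a bounded excess for every family satisfying our assumptions.

Finally, in Section 4 we give a geometric condition under which MDL has a bounded excess. The condition is also necessary when $G$ has a finest model. It holds for the prunings of a tree and fails for the family of all partitions of three or more attributes. Markov attributes and sources approaching the boundary of the simplex are not treated.

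## 2 The Worst-Case Redundancy

Let $V$ be the space of functions $u:X\to\mathbb R^{\beta-1}$, with inner product $\langle u,u'\rangle=\sum_x\nu(x)\,u(x)\cdot u'(x)$. Let $Z$ be a standard Gaussian vector in $V$. The functions constant on the states of $g$ form a subspace $V_g$ of dimension $k(g)$. The orthogonal projection $P_g$ onto it averages over each state. We use the same norm and averaging operators for functions with values in $\mathbb R^Y$.

Fix $g^*\in G$ and put $k^*=k(g^*)$. Write $G(u)=\{g:u\in V_g\}$ and $G(q)=\{g:q\in\Theta_g\}$. A *face* is the set of all models that refine some given coarsening of $g^*$. Equivalently, it is a set $G(u)$ with $u\in V_{g^*}$, or a set $G(q)$ with $q\in\Theta_{g^*}$. The set $G$ is a face, and intersections of faces are faces. By Assumption 2, a face $A$ has a unique model $g_A$ with the fewest parameters, and we put $k(A)=k(g_A)\le k^*$.

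Define
$$f_g(u)=|u-P_gu|^2+k(g),\qquad \phi_A(u)=\min_{g\in A}f_g(u),$$
and let $M_A(u)$ be the set of minimizers. Put
$$w_A(u)=E\max_{g\in M_A(u)}\langle P_gu,Z\rangle,\qquad K_A(u)=\int_0^\infty w_A(ru)\,\frac{dr}r.\tag{3}$$
The Gaussian width $w_A(u)$ is nonnegative, and it is positive exactly when the minimizers give at least two different projections of $u$. It is unchanged if we add to $u$ a vector of $\bigcap_{g\in A}V_g$. Finally, let
$$\kappa(A,g^*)=\sup\sum_{j=1}^mK_{A_{j-1}}(u_j),\qquad A_0=A,\quad A_j=A_{j-1}\cap G(u_j),\tag{4}$$
where the supremum is over all finite sequences $u_1,\dots,u_m\in V_{g^*}$. Prepending a vector $u$ with $G(u)=A$ shows that $\kappa(G,g^*)\ge\kappa(A,g^*)$.

**Example 1** *The models are nested.*

Two models with different $k$ have equal values of $f$ at no more than one point of a ray. Hence $\kappa=0$.

**Example 2** *The attribute is a pair of independent features, each uniform on $N\ge2$ values. The four models use neither feature, the first, the second, or both. The last model is $g^*$.*

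Write $u=u^0+u^1+u^2+u^{12}$ for the orthogonal decomposition into a constant, main effects, and an interaction. Put $b=(\beta-1)(N-1)$. Only the two one-feature models can contribute to Eq. (3). They are both minimizers when
$$|u^1|=|u^2|=s,\qquad b\le s^2\le Nb-|u^{12}|^2,$$
and inside this range $w_G(u)=s/\sqrt\pi$. The integral is largest when $u^{12}=0$. The only face containing both models is $G$, so at most one term of Eq. (4) is nonzero. Therefore
$$\kappa(G,g^*)=(\sqrt N-1)\sqrt{(\beta-1)(N-1)/\pi}.\tag{5}$$

**Theorem 1** *Under Assumptions 1–4, every $\kappa(A,g^*)$ is finite. If $\Delta(n)/\sqrt{\log n}\to c\in[0,\infty)$, then*
$$\lim_{n\to\infty}\frac{\mathcal E_n(g^*)}{\sqrt{\log n}}=\max_{A}\Big\{\kappa(A,g^*)-\frac c2\,[k^*-k(A)]\Big\},\tag{6}$$
*where $A$ ranges over the faces. In particular, for $d(n)=\log n$,*
$$\sup_{p\in\Theta^\epsilon_{g^*}}R_n(p)=\frac{k^*}2\log n+\big(\kappa(G,g^*)+o(1)\big)\sqrt{\log n}.$$

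The limit does not depend on $\epsilon$, $a$, or the correction $\theta$.

Proof of Theorem 1: Constants $C$ and implied constants never depend on $p$, $t$, or $n$. They may depend on the fixed data of the problem and on bounds denoted by $B$.

We compare the selection problem with a Gaussian one. For a positive conditional probability $q$, consider functions $h$ with $\sum_yh(y|x)=0$ for every $x$. Let $T_qh\in V$ give, at each $x$, the coordinates of $h(\cdot|x)$ in an orthonormal basis for the squared norm $\sum_yh(y|x)^2/q(y|x)$. We obtain this basis by the Gram–Schmidt process from a fixed basis, so it is a smooth function of $q(\cdot|x)$ alone. Thus $T_q$ commutes with averaging over any partition on whose cells $q$ is constant. For $p',p''$ within a small distance $\delta$ of $q\ge\epsilon$, Taylor's formula gives
$$2D(p'\|p'')=|T_q(p'-p'')|^2+O(\delta^3).\tag{7}$$

Given a face $A$, a vector $\mu\in V$, and a number $d\ge1$, put $U=\mu+Z$. Let $\tilde g\in A$ minimize the score
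$$|U-P_gU|^2+k(g)d+2\theta_g,\tag{8}$$
where $\theta_g=\theta_g(p)$. Let $\Psi_A(\mu,d)$ be the expected minimum score, and define
$$\rho_A(\mu,d)=E|\mu-P_{\tilde g}U|^2,\qquad J_A(\mu,d)=E\langle P_{\tilde g}\mu,Z\rangle.$$

**Lemma 1** *Let $\eta>0$ be sufficiently small. Let $p,q\in\Theta_{g^*}^\epsilon$, $A=G(q)$, and $v=T_q(p-q)$. Suppose that $t$ is large, $t|v|^2\le t^{1/40}$, and $t|p-P_gp|^2\ge d(t)/\eta$ for all $g\notin A$. Then*
$$2t\,r_{\lfloor t\rfloor}(p)=\rho_A(\sqrt t\,v,d(t))+O(t^{-1/40}+e^{-d(t)}).$$

**Lemma 2** *The following statements hold uniformly for bounded $\theta_g$. In (b)–(d), $\mu=\sqrt d\,u$ and $|u|\le B$.*

*(a) Along $\mu=\sqrt t\,v$ and $d=d(t)$, for large $t_1<t_2\le Bt_1$,*
$$\int_{t_1}^{t_2}\rho_A\,\frac{dt}{2t}=\frac12\big[\Psi_A\big]_{t_1}^{t_2}+\int_{t_1}^{t_2}J_A\,\frac{dt}{2t}+O(1).$$

*(b) We have $\Psi_A\le d\,\phi_A(u)+O(1)$ and $|J_A|\le C\sqrt d$. If one $f_g(u)$, $g\in A$, is smaller than all the others by at least $1/2$, then $\Psi_A=d\,\phi_A(u)+O(1)$ and $J_A=O(1)$.*

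*(c) If $d\to\infty$ and $u\to u_0$, then $\limsup J_A/\sqrt d\le w_A(u_0)$. If also $\sqrt d\,|u-u_0|\to0$, then $J_A/\sqrt d\to w_A(u_0)$.*

*(d) For every $\gamma<1/2$ and all $u$ in some neighborhood of zero depending on $\gamma$,*
$$\rho_A=|\mu-P_{g_A}\mu|^2+k(A)+O(e^{-\gamma d}).$$

(The proofs are in Appendices A and B.) By Assumption 4, we can fix $\gamma<1/2$ with $\int^\infty e^{-\gamma d(t)}\,dt/t<\infty$. The rest of the proof has four steps.

**Step 1.** We divide the time axis. Let $p\in\Theta_{g^*}^\epsilon$, and put
$$\delta_g=|p-P_gp|,\qquad \tau(t)=t/d(t).$$
We consider only $t\ge t_0$, where $t_0$ is so large that Assumption 4 applies and $d(t)\ge2$. Then $t\tau'(t)/\tau(t)$ lies in $[1/2,1]$ and tends to one.

Fix a small $\eta>0$. Call $t$ *quiet* if none of the numbers $\tau(t)\delta_g^2$ lies in $(\eta,1/\eta)$. For quiet $t$, put
$$A(t)=\{g:\tau(t)\delta_g^2\le\eta\},\qquad q=P_{A(t)}p,\qquad v=T_q(p-q).$$
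Here $P_A$ averages over the cells of the finest common coarsening of the members of $A$. Note that $g^*\in A(t)$, $q\in\Theta^\epsilon_{g^*}$, and $v\in V_{g^*}$.

The seminorms $|h-P_Ah|$ and $\max_{g\in A}|h-P_gh|$ have the same kernel, so they are equivalent. Hence
$$\tau(t)|p-q|^2\le\tau(t)|v|^2\le C\eta,\tag{9}$$
with $C$ independent of $\eta$. If $q\in\Theta_g$, then $\delta_g\le|p-q|$. For small $\eta$, quietness then forces $g\in A(t)$. Thus $A(t)=G(q)$ is a face. We also take $\eta$ small enough that Lemma 1 applies and that Eq. (9) places $\sqrt{\tau(t)}\,v$ in the neighborhood of Lemma 2(d).

A *schedule* for $(p,n)$ with bound $B\le n$ consists of quiet times
$$t_0\le b_0\le a_1<b_1\le\cdots\le a_m<b_m$$
such that $m\le B$, $b_0\le B$, $a_j<n$, and $b_j\le Ba_j$, and such that the *windows* $(a_j,b_j)$ contain all nonquiet times in $[b_0,n]$.

Each model makes a single interval of times nonquiet, and the ratio of its endpoints is at most $\eta^{-4}$. The components of the nonquiet set therefore give a schedule with $m\le|G|$ and with $B$ independent of $p$ and $n$. We call it the canonical schedule.

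For any schedule, $A(t)$ is constant between consecutive windows. Let $A_j$ and $v_j$ be the face and the vector at $b_j$, and put $k_j=k(A_j)$. Then $k_0\le\cdots\le k_m\le k^*$. Define
$$I_j=\int_{a_j}^{\min(b_j,n)}J_{A_{j-1}}(\sqrt t\,v_{j-1},d(t))\,\frac{dt}{2t}.$$

**Step 2.** We show that
$$R_n(p)-\frac{k^*}2\log n\le\sum_{j=1}^m\Big\{I_j-\frac{k_j-k_{j-1}}2\Delta(a_j)\Big\}-\frac{k^*-k_m}2\Delta(n)+O(1),\tag{10}$$
with equality up to $O(1)$ if $n\ge b_m$ and $k_m=k^*$. It suffices to check the estimates below for large $t$, since bounded times contribute $O(1)$.

Put $D_g=D(p\|P_gp)$ and
$$\Phi(t)=\min_{g\in G}\{tD_g+k(g)d(t)/2\},$$
a version of the resolvability of Barron and Cover [1]. The quantities $D_g$ and $\delta_g^2$ are comparable. For small $\eta$ and quiet $t$, we therefore have
$$2\tau(t)D_g\le1/4\quad(g\in A(t)),\qquad 2\tau(t)D_g\ge k^*+1\quad(g\notin A(t)).$$
So $g_{A(t)}$ minimizes $2\tau(t)D_g+k(g)$, with a margin of at least $3/4$.

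For $b_{j-1}\le t\le b_j$, the vector $u=\sqrt{\tau(t)}\,v_{j-1}$ is bounded, and Lemma 1 applies with $A_{j-1}$ and $v_{j-1}$. No model outside $A_{j-1}$ attains $\Phi(t)$. Eq. (7) gives
$$2tD_g=d(t)|u-P_gu|^2+O(t^{-1/3})\qquad(g\in A_{j-1}).\tag{11}$$
Consequently $2\Phi(t)=d(t)\phi_{A_{j-1}}(u)+O(1)$, and the margin condition of Lemma 2(b) holds at quiet times. The same statements hold on $[b_m,n]$ with $A_m$ and $v_m$.

On a quiet stretch with face $A$, Lemmas 1 and 2(d) and Eq. (11) yield
$$r_{\lfloor t\rfloor}(p)=D_{g_A}+\frac{k(A)}{2t}+\varepsilon(t)=\Phi'(t)+\frac{k(A)}2\Delta'(t)+\varepsilon(t).$$
The error $\varepsilon(t)=O\big((t^{-1/40}+e^{-\gamma d(t)})/t\big)$ is integrable.

On a window, put $b=\min(b_j,n)$. Lemmas 1, 2(a), and 2(b) yield
$$\int_{a_j}^{b}r_{\lfloor t\rfloor}(p)\,dt\le\Phi(b)-\Phi(a_j)+I_j+O(1),$$
with equality up to $O(1)$ when $b=b_j$. The function $\Delta$ changes by $O(1)$ over a window. Adding all the pieces gives
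$$R_n(p)\le\Phi(n)+\frac{k_m}2\Delta(n)+\sum_j\Big\{I_j-\frac{k_j-k_{j-1}}2\Delta(a_j)\Big\}+O(1).$$
Finally, $\Phi(n)\le k^*d(n)/2$, with equality if $n\ge b_m$ and $k_m=k^*$. This proves the claim.

**Step 3.** We show that, along any sequence of $n$ on which $\Delta(n)/\sqrt{\log n}\to c<\infty$, every face $A$ satisfies
$$\liminf\frac{\mathcal E_n(g^*)}{\sqrt{\log n}}\ge\kappa(A,g^*)-\frac c2[k^*-k(A)].\tag{12}$$

Take $u_1,\dots,u_m$ and $A_0,\dots,A_m$ as in Eq. (4). We may append a vector whose level sets are the states of $g^*$, and so assume $k(A_m)=k^*$. Choose $q$ with $G(q)=A$ and all entries greater than $\epsilon$. Put
$$n_j=\frac n{(\log n)^{2(m+1-j)}},\qquad p=q+T_q^{-1}\sum_{j=1}^m\frac{u_j}{\sqrt{\tau(n_j)}}.$$
For large $n$, we have $p\in\Theta^\epsilon_{g^*}$ and $|p-q|=O(n^{-1/3})$. Since $0\le td'(t)\le1$, we also have $d(n_j)\sim\log n$.

The distances $\delta_g$ are bounded below for $g\notin A$, and they vanish for $g\in A_m$. For $g\in A_{j-1}\setminus A_j$, the quantity $\delta_g^2$ is of exact order $1/\tau(n_j)$. Thus, for every sufficiently large fixed $B$ and all large $n$, the windows $(n_j/B,Bn_j)$ form a schedule with a bound independent of $n$. Its faces are $A_0,\dots,A_m$, and $n\ge b_m$.

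The operator $P_{A_{j-1}}$ fixes $q$ and $u_1,\dots,u_{j-1}$, and it commutes with $T_q$. Also, $T_q$ is smooth in $q$, and $\tau(n_j)/\tau(n_{j+1})\sim(\log n)^{-2}$. In window $j$ we therefore have
$$\sqrt{\tau(t)}\,v_{j-1}=r\,(u_j-P_{A_{j-1}}u_j)+O(1/\log n),\qquad r=\sqrt{\tau(t)/\tau(n_j)}.$$
The error is $o(d(t)^{-1/2})$, and $dt/(2t)=(1+o(1))\,dr/r$. Lemma 2(c) and bounded convergence give
$$\frac{I_j}{\sqrt{\log n}}\to\int_{B^{-1/2}}^{B^{1/2}}w_{A_{j-1}}(ru_j)\,\frac{dr}r.$$
Now use the equality case of Eq. (10) and $\Delta(a_j)\le\Delta(n)$. Letting $B\to\infty$ and taking the supremum over the $u_j$ proves Eq. (12).

For $d(n)=\log n$, the canonical schedule and Lemma 2(b) give $\mathcal E_n(g^*)\le C\sqrt{\log n}$. By Eq. (12), all $\kappa(A,g^*)$ are finite.

**Step 4.** We prove the upper bound. Let $c\ge0$ be any finite number with $c\le\liminf_t\Delta(t)/\sqrt{\log t}$. Take any sequence of pairs $(p_n,n)$ with $p_n\in\Theta^\epsilon_{g^*}$ and $n\to\infty$, together with their canonical schedules.

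Pass to a subsequence on which $m$ and the faces are constant, and on which each $a_j$ and each $a_{j+1}/b_j$ either is bounded or tends to infinity. Remove windows with bounded $a_j$ by increasing $b_0$. Fuse neighboring windows when $a_{j+1}/b_j$ is bounded. We obtain schedules with a common bound $B$ for which
$$a_j\to\infty,\qquad a_{j+1}/b_j\to\infty.$$
On a further subsequence, $\sqrt{\tau(a_j)}\,v_{j-1}$ converges to some $u_j\in V_{g^*}$.

For $g\in A_{j-1}$, the number $\tau(a_j)|v_{j-1}-P_gv_{j-1}|^2$ is comparable to $\tau(a_j)\delta_g^2$. If $g\notin A_j$, it is bounded below, because $\tau(b_j)\delta_g^2\ge1/\eta$. If $g\in A_j$ and $j<m$, it tends to zero, because $\tau(a_{j+1})\delta_g^2\le\eta$. Hence
$$A_j=A_{j-1}\cap G(u_j)\qquad(j<m).\tag{13}$$

Put $s_0=0$ and $s_j=\sqrt{\log a_j}$. Change variables to $r=\sqrt{\tau(t)/\tau(a_j)}\in[1,\sqrt B]$, and apply Lemma 2(c) and the reverse Fatou lemma to the positive part of $J/\sqrt d$. Since $d(a_j)\le\log a_j+O(1)$, we get
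$$I_j\le\big(K_{A_{j-1}}(u_j)+o(1)\big)s_j.\tag{14}$$

If $k_{j-1}=k^*$, more is true. On $V_{g^*}$ we have $f_{g^*}=k^*$, while $f_g\ge k^*+1$ for every other $g\in A_{j-1}$. Lemma 2(b) then gives $I_j=O(1)$.

Let $1,\dots,l$ be the remaining indices, those with $k_{j-1}<k^*$. Since $\Delta$ is nondecreasing and bounded below on $[t_0,\infty)$, Eq. (10) remains valid if we keep only these $l$ summands, replace $k_l$ by $k^*$, and omit the term containing $\Delta(n)$. Insert Eq. (14) and $\Delta(a_j)\ge(c-o(1))s_j$, and sum by parts. Eqs. (4) and (13) give $\sum_{i=j}^lK_{A_{i-1}}(u_i)\le\kappa(A_{j-1},g^*)$. Therefore
$$R_n(p_n)-\frac{k^*}2\log n\le\sum_{j=1}^l(s_j-s_{j-1})\Big\{\kappa(A_{j-1},g^*)-\frac c2(k^*-k_{j-1})+o(1)\Big\}+O(1).\tag{15}$$

The maximum in Eq. (6) is nonnegative, because some face has $k(A)=k^*$. The increments $s_j-s_{j-1}$ are nonnegative and sum to at most $\sqrt{\log n}$. As the original sequence was arbitrary, Eq. (15) gives the upper bound in Eq. (6).

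Q.E.D.

**Corollary 1** *Under Assumptions 1–4, every fixed $p\in\Theta^\epsilon_{g^*}$ whose smallest model is $g^*$ satisfies $R_n(p)=(k^*/2)\log n+O(1)$, with a constant depending on $p$. In particular, $\mathcal E_n(g^*)$ is bounded below.*

Proof of Corollary 1: For fixed $p$, all large times are quiet, with face $G(p)$. Apply the equality case of Eq. (10) with $m=0$. For the last assertion, take a $p$ whose level sets are the states of $g^*$. Q.E.D.

This confirms the fixed-source conclusion of [14] under our assumptions. Assumption 2 is needed even for that conclusion. Suppose that $\theta=0$ and that $p$ has several smallest models, each with $k$ parameters. The proof of Lemma 1 does not use Assumption 2. With $q=p$ it gives
$$2t\,r_t(p)\to E\max_g|P_gZ|^2>k,$$
the maximum being over those models. The loss is then of order $\log n$.

## 3 The Largest Compensation Term

Define
$$c^*(g^*)=\max_{A:\,k(A)<k^*}\frac{2\kappa(A,g^*)}{k^*-k(A)},$$
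where $A$ ranges over faces and an empty maximum is zero. The next theorem shows that $\log n-c^*(g^*)\sqrt{\log n}$ is the threshold for uniform optimality.

**Theorem 2** *Under Assumptions 1–4, let*
$$c_0=\liminf_n\frac{\log n-d(n)}{\sqrt{\log n}}\in[0,\infty].$$

1. *If $c_0>c^*(g^*)$, then $\mathcal E_n(g^*)=O(1)$.*
2. *If $c_0<c^*(g^*)$, then $\limsup_n\mathcal E_n(g^*)/\sqrt{\log n}>0$.*

Proof of Theorem 2: For the first assertion, choose $c$ with $c^*(g^*)<c<c_0$. Suppose that $R_n(p_n)-(k^*/2)\log n\to\infty$ along some sequence. Step 4 gives a subsequence satisfying Eq. (15). Every expression in braces there is eventually negative, so the right side is bounded above. This is a contradiction. Corollary 1 supplies the lower bound.

For the second assertion, apply Eq. (12) along a sequence attaining $c_0$, with a face attaining $c^*(g^*)$. Q.E.D.

**Corollary 2** *Under Assumptions 1–3, let $d(n)=2\xi\log\log n$ with $\xi>1$, or let $d(n)=\xi\log n$ with $0<\xi<1$. Then $\mathcal E_n(g)=O(1)$ for every $g\in G$.*

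Proof of Corollary 2: Assumption 4 holds and $c_0=\infty$. Q.E.D.

In Example 2 with $N=\beta=2$, Theorem 1 and Eq. (5) show that the worst redundancy of MDL is
$$2\log n+\Big(\frac{\sqrt2-1}{\sqrt\pi}+o(1)\Big)\sqrt{\log n}.$$
The threshold constant is $c^*=2(\sqrt2-1)/(3\sqrt\pi)\approx0.156$. Theorem 2 does not decide boundedness when $c_0=c^*$.

## 4 Uniform Optimality of the MDL Principle

When $\kappa=0$, Theorem 1 gives only an excess $o(\sqrt{\log n})$ for MDL. We now give a condition for a bounded excess. Call $u\in V$ a *tie* if $M_G(u)$ contains at least two models and all its members have the same number of parameters. This notion depends only on $G$, $\nu$, and $\beta$.

**Theorem 3** *Suppose that Assumptions 1–4 hold.*

1. *If there is no tie, then $\mathcal E_n(g)=O(1)$ for every $g\in G$.*
2. *If there is a tie and some $\bar g\in G$ refines every model, then $\kappa(G,\bar g)>0$.*

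*Thus, when $G$ has a finest model and $d(n)=\log n$, the quantity $\max_g\mathcal E_n(g)$ is bounded if there is no tie, and is asymptotic to a positive multiple of $\sqrt{\log n}$ otherwise.*

Proof of Theorem 3: The first assertion takes Steps 1 and 2, and the second takes Step 3.

**Step 1.** Suppose there is no tie. For a face $A=G(u_0)$ and any $u$, we have
$$M_G(u+Ru_0)=M_A(u)\quad\text{for all large }R.\tag{16}$$
So whenever $M_A(u)$ has several members, two of them have different $k$.

Let $\lambda(u)$ be the minimum of $1$ and the numbers $|f_g(u)-f_h(u)|$, over $g,h\in A$ with $k(g)\ne k(h)$. We show that, for $|u|\le B$,
$$|J_A(\sqrt d\,u,d)|\le C\sqrt d\,\exp\{-d\lambda(u)^2/C\}.\tag{17}$$
By Lemma 2(b), we may assume that $d\lambda(u)^2$ exceeds a large constant.

The functions $f_g$ are Lipschitz on bounded sets. Hence, with $s=\lambda(u)/C$, no two models of different size have equal values on the closed ball of radius $2s$ about $u$. The minimizer is unique at each point of this ball. By continuity and connectedness, it is a single model $g$ throughout.

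Let $|u'-u|\le s$ and $h\in A\setminus\{g\}$. The quadratic function $\psi=f_h-f_g$ is positive on the closed ball of radius $s$ about $u'$, and its quadratic part is $Q=P_g-P_h$. There are two cases.

1. If $Q$ has an eigenvalue $-\alpha<0$, with unit eigenvector $\mathbf e$, then
$$0<\psi(u'+s\mathbf e)+\psi(u'-s\mathbf e)=2\psi(u')-2\alpha s^2.$$
2. Otherwise $V_h\subset V_g$, and $Q$ is a nonzero projection. Then $\psi(u')=|Qu'|^2-[k(g)-k(h)]$, and positivity on the ball implies $|Qu'|\ge\sqrt{k(g)-k(h)}+s$.

In both cases $\psi(u')\ge s^2/C$. The scores (8) equal $d\,f_h(u+Z/\sqrt d)+2\theta_h$, and $ds^2$ is large. Thus $\tilde g=g$ whenever $|Z|\le s\sqrt d$. Since
$$J_A=E\langle(P_{\tilde g}-P_g)\sqrt d\,u,Z\rangle,$$
a Gaussian tail bound proves Eq. (17).

**Step 2.** We show that $I_j=O(1)$ for the canonical schedule. In window $j$, we have $u=r\sqrt{\tau(a_j)}\,v_{j-1}$ with $1\le r\le\sqrt B$. Also, $d(t)$ is comparable to $d_j=d(a_j)$, and $dt/(2t)\le2\,dr/r$.

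Along this ray, each difference $f_g-f_h$ with $k(g)\ne k(h)$ has the form $\alpha r^2+b$ with $|b|\ge1$. By Eq. (17), it suffices to bound
$$\int_1^{\sqrt B}\sqrt{d_j}\,\exp\{-d_j\min(1,(\alpha r^2+b)^2)/C\}\,\frac{dr}r.$$
Where $|\alpha r^2+b|\ge1/2$, the integrand is bounded. Elsewhere $|\alpha|r^2\ge1/2$, so the substitution $z=\alpha r^2+b$ satisfies $|dz|\ge dr/r$. That part is at most $\int\sqrt{d_j}\,e^{-d_jz^2/C}\,dz=O(1)$.

Since $\Delta$ is bounded below, Eq. (10) now bounds $\mathcal E_n$ above for every model. Corollary 1 bounds it below.

**Step 3.** Let $u$ be a tie, and put $M=M_G(u)$. We first find a tie at which the minimizers give different projections.

If $u$ is not one, then $P_gu=u'$ for all $g\in M$ and a single vector $u'$. The $V_g$, $g\in M$, are distinct subspaces of equal dimension, so their union is closed and not convex. Motzkin's theorem [8] states that a closed subset of a Euclidean space is convex if every point has a unique nearest point in it. Hence some $h\in V$ has at least two nearest points in this union. For $g\in M$,
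$$f_g(u+sh)=f_g(u)+2s\langle u-u',h\rangle+s^2|h-P_gh|^2.$$
For small $s>0$, the set $M_G(u+sh)$ therefore consists of those $g\in M$ that minimize $|h-P_gh|$. Their projections $u'+sP_gh$ are not all equal.

We may thus assume that $u$ is a tie with $w_G(u)>0$. Its minimizers have equal $k$ and equal residual norms. Hence $M_G(ru)=M_G(u)$ for $r$ near one, which gives $K_G(u)>0$. Since $\bar g$ refines every model, $V_{\bar g}=V$. Therefore $\kappa(G,\bar g)>0$.

Q.E.D.

**Corollary 3** *Suppose that Assumptions 1 and 3 hold, with $d(n)=\log n$.*

1. *If the models are nested, or are all the prunings of a fixed tree of successive splits of $X$, then $\mathcal E_n(g)=O(1)$ for every $g$.*
2. *If $G$ consists of all partitions of $X$ and $|X|\ge3$, then the finest model has $\mathcal E_n\sim\kappa\sqrt{\log n}$ with $\kappa>0$, for every positive $\nu$ and every $\beta\ge2$.*

Proof of Corollary 3: These families are closed under finest common coarsenings, so Assumption 2 holds.

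Nested models have distinct sizes, so there is no tie. For prunings, $f_g(u)$ is its value at the root model plus one term for each node that $g$ splits. That term depends only on the node and on $u$. Hence
$$f_g+f_h=f_{g\vee h}+f_{g\wedge h},$$
where $g\vee h$ and $g\wedge h$ split the union and the intersection of the two sets of nodes. If $g\ne h$ are minimizers, so are these two models, and their sizes differ. Again there is no tie.

For all partitions, consider the face of refinements of a partition with one three-element cell and otherwise singletons. Restrict attention to vectors supported on that cell, with mean zero and only the first of the $\beta-1$ coordinates nonzero. They form a plane, in which the three intermediate models determine three distinct lines through the origin. Two adjacent lines enclose an angle $2\alpha\le\pi/3$. Choose $u$ on its bisector with
$$|u|^2\sin^2\alpha<\beta-1<|u|^2\cos^2\alpha.$$
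The corresponding two models are exactly the minimizers in the face. Eq. (16) then gives a tie in $G$, and Theorems 1 and 3 apply. Q.E.D.

For an individual model with $\kappa(G,g^*)=0$ in a family that has ties, we have proved that the excess of MDL is $o(\sqrt{\log n})$. We have not decided whether it is always bounded.

## Appendix A: Proof of Lemma 1

We write the proof for integer $t$. Replacing a real $t$ by $\lfloor t\rfloor$ changes $\mu=\sqrt t\,v$ and $d=d(t)$ by $O(t^{-1/2})$, which the errors below absorb. Put $\sigma=1/40$.

**Step 1.** We remove the models outside $A$. Let $W$ be $t$ times the largest squared difference between the relative frequency and the probability of a pair $(x,y)$. Hoeffding's inequality gives $P\{W>w\}\le Ce^{-2w}$. The loss $D(p\|\hat p_{t,g})$ is always $O(\log t)$, so we may discard the event $W>t^\sigma$. On its complement, all relative frequencies are bounded below and the estimate in Assumption 3 applies.

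Let $\bar\nu$ and $\bar p$ be the empirical attribute distribution and conditional probability. Define $\bar D$ and $\bar P_g$ with $\bar\nu$ in place of $\nu$. Then
$$H(g,z^t)=H_0+t\bar D(\bar p\|\bar P_g\bar p),\qquad \hat p_{t,g}=\bar P_g\bar p+O(1/t),\qquad|\bar p-p|^2\le CW/t,$$
where $H_0$ does not depend on $g$. All divergences here are comparable to squared distances. Since $p\in\Theta_{g^*}$, we have $\bar D(\bar p\|\bar P_{g^*}\bar p)\le\bar D(\bar p\|p)\le CW/t$. Hence $L(g,z^t)\le L(g^*,z^t)$ implies $t|\bar p-\bar P_g\bar p|^2\le C(W+d)$, and then
$$t|p-P_gp|^2\le C(W+d),\qquad tD(p\|\hat p_{t,g})\le C(W+d).\tag{18}$$

The constant does not depend on $\eta$. For small $\eta$, selecting a model outside $A$ therefore requires $W\ge d$. Because $g^*\in A$, Eq. (18) also applies to the minimizer within $A$. Restricting the selection to $A$ thus changes $2t\,r_t(p)$ by at most
$$C\,E[W+d;\,W\ge d]=O(e^{-d}).$$

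**Step 2.** We expand the criterion and the loss. Put $\bar U=\sqrt t\,T_q(\bar p-q)$ and $h=t^{(\sigma-1)/2}$. Both $\bar p-q$ and $\bar\nu-\nu$ are $O(h)$. For $g\in A$, we have $\bar P_gq=q$, and so
$$\bar P_g\bar p-q=P_g(\bar p-q)+O(h^2).$$
Recall that $T_q$ commutes with $P_g$, and note that $th^3=O(t^{-1/3})$. Eq. (7) gives
$$2L(g,z^t)-2H_0=|\bar U-P_g\bar U|^2+k(g)d+2\theta_g+O(t^{-1/3}),\tag{19}$$
$$2tD(p\|\hat p_{t,g})=|\mu-P_g\bar U|^2+O(t^{-1/3}).\tag{20}$$

**Step 3.** We replace $\bar U$ by a Gaussian vector. With $I[\cdot]$ denoting an indicator, let
$$\zeta_i(y|x)=\frac{I[x_i=x]\,\big(I[y_i=y]-p(y|x)\big)}{\nu(x)}.$$
Then $\bar U-\mu=t^{-1/2}\sum_iT_q\zeta_i+O(t^{\sigma-1/2})$. The vectors $T_q\zeta_i$ are independent, centered, and bounded. Their covariance is the identity when $q=p$, and so differs from the identity by $O(h)$ in general.

We use Yurinskii's coupling [10, Chapter 10]. A sum of independent centered vectors in a fixed dimension, whose third absolute moments sum to $b$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $3\delta$ with probability at most
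$$Cb\delta^{-3}\big(1+|\log(b\delta^{-3})|\big).$$
Here $b=O(t^{-1/2})$, and we take $\delta=t^{-1/8}$. Discard also the event $|Z|^2>t^\sigma$, whose contribution is negligible. Outside a further event of probability $O(t^{-1/8}\log t)$, we obtain $\bar U=U+O(t^{-1/8})$. Eqs. (19) and (20) then hold with $U$ in place of $\bar U$ and with errors $O(t^{-1/10})$.

The two selections agree unless two of the scores (8) differ by $O(t^{-1/10})$. The difference of two scores is a quadratic polynomial in $Z$ whose quadratic part is a nonzero difference of projections. Condition on all coordinates except one along an eigenvector with nonzero eigenvalue. The remaining coordinate must lie in a set of Lebesgue measure $O(t^{-1/20})$, uniformly in $\mu$ and $d$.

On the event $W,|Z|^2\le t^\sigma$, both normalized losses are $O(t^\sigma)$. Their expectations therefore differ by $O(t^{\sigma-1/20})=O(t^{-1/40})$.

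Q.E.D.

## Appendix B: Proof of Lemma 2

(a) Fix $Z$. The minimum score is a minimum of finitely many continuously differentiable functions of $t$. It is absolutely continuous, and almost everywhere its derivative is that of the minimizing function. This derivative, multiplied by $t$, equals
$$|\mu-P_{\tilde g}\mu|^2+\langle\mu,Z\rangle-\langle P_{\tilde g}\mu,Z\rangle+k(\tilde g)\,td'(t).$$
On the other hand,
$$|\mu-P_{\tilde g}U|^2=|\mu-P_{\tilde g}\mu|^2+|P_{\tilde g}Z|^2.$$
Subtract, integrate against $dt/(2t)$, and take expectations. The term $\langle\mu,Z\rangle$ has mean zero, while $E|P_{\tilde g}Z|^2$ and $k(\tilde g)td'(t)$ are bounded.

(b) The score of $g$ equals
$$d\,f_g(u)+2\sqrt d\,\langle u-P_gu,Z\rangle+O(1+|Z|^2).\tag{21}$$
Its expectation is $d\,f_g(u)+O(1)$, which gives the bound on $\Psi_A$. Also, $|J_A|\le|\mu|\,E|Z|$. If $g$ has margin $1/2$ and $d$ is large, then $\tilde g=g$ unless $|Z|\ge\sqrt d/C$. That event contributes $O(1)$ to both $\Psi_A$ and $J_A$, and $E\langle P_g\mu,Z\rangle=0$.

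(c) For each fixed $Z$, Eq. (21) shows that eventually $\tilde g\in M_A(u_0)$. Hence
$$\limsup\,\langle P_{\tilde g}u,Z\rangle\le\max_{g\in M_A(u_0)}\langle P_gu_0,Z\rangle.$$
Suppose also that $\sqrt d\,|u-u_0|\to0$. The terms $d\,f_g(u)$, $g\in M_A(u_0)$, then differ by $o(\sqrt d)$. The second term of Eq. (21) decides the selection, so $\langle P_{\tilde g}u,Z\rangle$ converges to the maximum. Both assertions follow by domination by $B|Z|$.

(d) Every other member of $A$ has at least $k(A)+1$ parameters. Thus $\tilde g\ne g_A$ implies $|U|^2\ge d-C$, and hence
$$|Z|\ge\sqrt{d-C}-|u|\sqrt d$$
for large $d$. Choose the neighborhood of zero so that $(1-|u|)^2/2$ exceeds $\gamma$ by a fixed amount. Both $|\mu-P_{\tilde g}U|^2$ and $|\mu-P_{g_A}U|^2$ are $O(d+|Z|^2)$, so this event contributes $O(e^{-\gamma d})$. Finally,
$$E|\mu-P_{g_A}U|^2=|\mu-P_{g_A}\mu|^2+k(A).$$

Q.E.D.
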